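# Sharp Rates for Leader Selection in Consensus of Orders Two to Four, and Their Failure at All Other Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of $k$ leaders to minimize the coherence of a noisy $m^{th}$ order consensus system. The network is connected and undirected, and the gains are such that every nonempty leader set gives a stable system. For $m=2,3,4$, Mackin and Patterson proved that the greedy algorithm loses at most a fraction $1/e$ of their objective, and they showed that optimal leaders can depend on the order. We determine the worst-case size of both effects. For these three orders, the greedy loss is $\Theta(1/k)$, and no polynomial-time algorithm has a better rate unless P = NP. A leader set that is optimal for one of the three orders has coherence within a factor $1+O(k^{-2/3})$ of optimal for the others, and the exponent $2/3$ is sharp. Both results fail at every other order. For $m=1$ and each $m\ge5$, the worst-case greedy loss stays bounded away from zero, and transferring optimal leaders to or from a different order can cost a factor $\Omega(\sqrt k)$.

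## I. Introduction

Vehicles in a formation regulate their positions, velocities, and sometimes higher derivatives by comparing them with those of their neighbors. A few vehicles, the *leaders*, also measure their absolute states. The choice of leaders determines the *coherence* of the formation, which is the total steady-state variance of the position errors.

Mackin and Patterson [1] studied this choice in second, third, and fourth order systems and reached two conclusions. First, a shifted and negated version of the coherence is submodular, so the greedy algorithm has relative loss at most $1/e$. In their experiments the loss was close to zero. Second, the best leaders for different orders need not agree. Their example separates the first order from the second and third, with one leader in a six-node graph.

We ask how far each conclusion can be strengthened. Let $\epsilon_m(k)$ be the worst-case loss of the greedy algorithm with $k$ leaders. Let $R_{m,m'}(k)$ be the worst-case factor by which leaders that are optimal for order $m$ exceed the optimal coherence for order $m'$. Both worst cases range over connected undirected networks and over gains for which every nonempty leader set is stabilizing. For large $k$, we prove the following.

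| Orders | Greedy loss $\epsilon_m(k)$ | Transfer factor $R_{m,m'}(k)$, $m\neq m'$ |
|---|---|---|
| All in $\{2,3,4\}$ | $\Theta(1/k)$ | $1+\Theta(k^{-2/3})$ |
| At least one outside $\{2,3,4\}$ | $\Omega(1)$ | $\Omega(\sqrt k)$ |

The lower bounds on the loss hold for every polynomial-time algorithm, unless P = NP. The upper bounds do not depend on the network or on its stability margin, and their proofs do not use submodularity.

Thus, with many leaders, a third or fourth order formation can be designed almost optimally from the second order model, without knowing the gains. This is false at order five.

*Related work:* First order leader selection was studied in [2], [3]. Submodularity was proved for noise-free leaders in [4] and for noise-corrupted leaders in [5]. These works and [1] obtain their guarantees from [6], and the recent survey [7] also reports the factor $1-1/e$. Further bounds for greedy minimization of the trace of an inverse Laplacian appear in [8]. We know of no earlier vanishing bound on the loss in [1], and no earlier estimate of $R_{m,m'}$. Stability limits of higher order consensus are given in [9], and spectral formulas for the variance of general linear agents are given in [10].

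Several of our steps adapt known ideas. Averaging rank-one updates with diagonal weights comes from the analysis of randomly pivoted Cholesky factorization [11]. The one-step inequality in Lemma 3, for the squared Frobenius norm and noise-free pivots, appears in [12]. The resulting recursion is of a type familiar from greedy approximation [13], and exchange arguments are standard in facility location [14]. Vertex cover in graphs of degree three was used in [15] to prove NP-hardness of exact first order selection.

Section II gives the model, and Section III compares the coherence of different orders. Section IV treats the greedy algorithm, and Section V treats the transfer of leaders between orders. We conclude in Section VI. The lemmas are proved in the appendix.

## II. System Model

We use the model of [1]. A *network* is a connected undirected graph on a set $V$ of $n$ nodes, with positive edge weights, Laplacian $L$, and leader weights $\kappa_i>0$. We write $r_i=1/\kappa_i$. For a nonempty leader set $S$, let
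$$Q_S=L+\sum_{i\in S}\kappa_ie_ie_i^T,\qquad G_S=Q_S^{-1},\qquad F_p(S)=\operatorname{tr}(G_S^p).$$
We abbreviate $\{v\}$, $S\cup\{i\}$, and $S\setminus\{i\}$ by $v$, $S+i$, and $S-i$. The norm $\|\cdot\|$ is the Euclidean or spectral norm.

In the system of order $m$ with gains $a_1,\dots,a_m$, the positions obey
$$\mathbf x^{(m)}=-\sum_{j=1}^m a_jQ_S\,\mathbf x^{(j-1)}+\mathbf d,$$
where $\mathbf d$ is standard white noise. The coherence $H_m(S)$ is the steady-state value of $\sum_i\operatorname{var}(\mathbf x_i)$.

We call the gains *admissible* if the system is stable for every nonempty $S$. For $m\le4$, this is equivalent to stability for every single leader, which is needed for the objective of [1] to be defined.

Let $1\le k\le n$, and define
$$H_m^*=\min_{1\le|S|\le k}H_m(S),\qquad \bar H_m=\max_{v\in V}H_m(v).$$
Up to a positive factor, the objective of [1] is $f_m(S)=2\bar H_m-H_m(S)$, with $f_m(\emptyset)=0$. The *loss* of $S$ is
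$$\frac{f_m^*-f_m(S)}{f_m^*}=\frac{H_m(S)-H_m^*}{2\bar H_m-H_m^*}.\tag{1}$$
The greedy algorithm repeatedly adds a node that maximizes $f_m$. It stops after $k$ steps, or earlier if no node helps. We denote its output by $S^g$.

**Definition 1.** The *greedy loss* $\epsilon_m(k)$ is the supremum of the loss of $S^g$ over networks with $n\ge k$ and admissible gains.

**Definition 2.** The *transfer factor* $R_{m,m'}(k)$ is the supremum of $H_{m'}(S)/H_{m'}^*$ over networks with $n\ge k$, admissible gains for each of the two systems, and sets $S$ that are optimal for the system of order $m$.

When $m=m'$, the two systems may have different gains. None of our bounds depends on how ties are broken.

## III. Coherence in Systems of Different Orders

### A. Second, Third, and Fourth Order Coherence

The expressions in [1, Theorems 5–7] can be put in a common form. For $m\in\{2,3,4\}$, the coherence is a positive multiple, independent of $S$, of
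$$J(S)=\operatorname{tr}\phi(G_S),\qquad \phi(x)=x^2+\frac{\eta\theta x^3}{1-\theta x}=x^2+\eta\sum_{p\ge3}\theta^{p-2}x^p,\tag{2}$$
with the following parameters.

| $m$ | $\eta$ | $\theta$ |
|---|---|---|
| 2 | $0$ | $0$ |
| 3 | $1$ | $a_1/(a_2a_3)$ |
| 4 | $a_1a_4/(a_2a_3)$ | $a_2/\big((1-\eta)a_3a_4\big)$ |

By [1, Theorems 1–3], the gains are admissible exactly when they are positive, $\eta<1$ if $m=4$, and $\theta\|G_v\|<1$ for all $v$. Positive gains realize every $\theta>0$ for $m=3$, and every $(\eta,\theta)\in(0,1)\times(0,\infty)$ for $m=4$.

### B. High-Gain Coherence

First and second order coherence are proportional to $F_1$ and $F_2$, respectively. Every order $m\ge2$ can imitate $F_2$. From order five on, a system can also imitate $F_1$.

**Lemma 1.** *Suppose that $p=2$ and $m\ge2$, or that $p=1$ and $m\notin\{2,3,4\}$. There are positive rationals $a_1,\dots,a_m$ and a constant $A>0$ with the following property. For each $\varepsilon>0$ there is $\lambda_0>0$ such that, on any network and for any $\gamma\ge\lambda_0\max_v\|G_v\|$, the gains $\gamma a_1,\dots,\gamma a_m$ are admissible and*
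$$(1-\varepsilon)F_p(S)\le \gamma^pH_m(S)/A\le(1+\varepsilon)F_p(S)\qquad\text{for all }S\ne\emptyset .$$

A fixed network has finitely many leader sets. For small $\varepsilon$, every strict inequality between values of $F_p$ therefore also holds for $H_m$. In particular, every optimal set or greedy run for $H_m$ is then one for $F_p$.

## IV. Performance of the Greedy Algorithm

### A. Background

The matrix $Q_S$ is positive definite with nonpositive off-diagonal entries, so $G_S$ is entrywise nonnegative. For $i\notin S$, the Sherman–Morrison formula gives
$$G_{S+i}=G_S-\frac{G_Se_ie_i^TG_S}{r_i+G_S(i,i)}.\tag{3}$$
Thus $G_S$ decreases both entrywise and in the semidefinite order as $S$ grows, and $F_p$ and $J$ strictly decrease.

Multiplying all edge and leader weights by a constant, and dividing the gains by it, leaves the dynamics unchanged. We may therefore assume that the network is *normalized*, meaning that
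$$n\max_{v\in V}\big(L^\dagger_{vv}+r_v\big)=1 .$$

**Lemma 2.** *In a normalized network, $\max_v\|G_v\|\ge1$. For every nonempty $S$ and every node $i$,*
$$\kappa_i\ge n,\qquad r_i+G_S(i,i)\le \frac4n,\qquad \sum_{j\in V}\big(r_j+G_S(j,j)\big)\le2 .$$

It follows that admissible gains have $\theta<1$ in a normalized network. Hence
$$F_2(S)\le J(S)\le\frac{F_2(S)}{1-\|G_S\|},\tag{4}$$
where the second inequality requires $\|G_S\|<1$.

We also use the following published result.

**Theorem 1** ([16])**.** *There is $\alpha>0$ such that, unless P = NP, no polynomial-time algorithm approximates minimum vertex cover within a factor $1+\alpha$ in graphs of maximum degree three.*

### B. Upper Bound for Orders Two to Four

**Theorem 2.** *Let $m\in\{2,3,4\}$, let the gains be admissible, and let $1\le k\le n$. Then*
$$H_m(S^g)\le\frac{8}{k}\bar H_m,\qquad\text{and consequently}\qquad \epsilon_m(k)\le\frac4k .$$

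The proof rests on a lower bound for the benefit of one more leader.

**Lemma 3.** *Consider a normalized network with admissible gains of order $2$, $3$, or $4$. Let $\emptyset\ne S\ne V$ and $W=\operatorname{tr}\big(G_S\phi(G_S)\big)$. Then*
$$\Delta(S):=\max_{i\notin S}\big(J(S)-J(S+i)\big)\ge\frac12\Big(W-\frac{J(S)}n\Big).$$

*Proof of Theorem 2:* Normalize the network and fix $S$. Weight each eigenvalue $x$ of $G_S$ by $x$, and apply Chebyshev's sum inequality to the increasing functions $x$ and $\phi(x)/x$. With Lemma 2, this gives $W/J\ge F_2/F_1\ge F_2/2$.

By (2), $\phi(x)\le x^2+\theta x\phi(x)$. Therefore $J\le F_2+\theta W\le 2W/J+\theta W$, that is,
$$W\ge \frac{J^2}{2+\theta J}.$$

Let $J_j$ be the value after $j$ greedy steps. Using $1/(J-\Delta)\ge1/J+\Delta/J^2$, Lemma 3, and $n\ge k$, we obtain
$$\frac1{J_{j+1}}\ge\Big(1-\frac1{2k}\Big)\frac1{J_j}+\frac1{2(2+\theta J_j)},\qquad 1\le j<k.\tag{5}$$

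Let $\bar J=\max_vJ(v)$. By Lemma 2, $\bar J\ge1$. Both $1/J_1$ and the last term of (5) are then at least $1/(6\bar J)$. Since
$$\sum_{j=0}^{k-1}\Big(1-\frac1{2k}\Big)^j\ge\sum_{j=0}^{k-1}\Big(1-\frac j{2k}\Big)\ge\frac{3k}4,$$
we conclude that $J_k\le8\bar J/k$. Finally, the loss (1) of $S^g$ is at most $H_m(S^g)/(2\bar H_m)$. ∎

For $m=2$, the last term of (5) equals $1/4$, and $J_1\le4$ by Lemma 2. The same summation shows that every normalized network satisfies
$$\min_{|S|=k}F_2(S)\le\frac{16}{3k}.\tag{6}$$

The guarantee in [1, Theorem 12] is $H_m(S^g)\le\frac2e\bar H_m+(1-\frac1e)H_m^*$. For $k\ge11$, our bound is smaller than the first term alone.

Theorem 2 also gives a polynomial-time approximation scheme for maximizing $f_2$, $f_3$, and $f_4$. To obtain loss at most $\varepsilon$, search exhaustively if $k<4/\varepsilon$, and run the greedy algorithm otherwise. These statements concern the loss (1). They do not bound the ratio $H_m(S^g)/H_m^*$.

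### C. Lower Bounds for All Orders

**Theorem 3.** *There is an absolute constant $c>0$ for which the following holds. Fix $m\ge1$, and let $p=2$ if $m\in\{2,3,4\}$ and $p=1$ otherwise.*

*(a) For all $k\ge37$, $\epsilon_m(k)\ge ck^{1-p}$.*

*(b) Unless P = NP, no polynomial-time algorithm achieves loss at most $ck^{1-p}$ on all instances with rational data and admissible gains, where $k$ is part of the input.*

*Both statements hold even when all $\kappa_i$ are equal.*

Let $\mathcal B$ be a graph on $n-1$ nodes with unit edge weights and maximum degree at most three. Its *hub network* has one more node $o$, joined to each node $i$ by an edge of weight $4-\deg(i)$. All leader weights equal some $\kappa\ge n$.

Let $\Gamma_S$ be the inverse of the principal submatrix of $L$ on $V\setminus S$, padded with zeros. Let $A_S$ be the adjacency matrix of the subgraph of $\mathcal B$ induced by the nodes outside $S$, and let $e(S)$ be its number of edges.

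**Lemma 4.** *Consider a hub network, and let $p\in\{1,2\}$. Then $\operatorname{tr}G_v\le3n$ for all $v$, and $G_S\to\Gamma_S$ as $\kappa\to\infty$. If $o\in S$, then $\|\Gamma_S\|\le1$ and*
$$\operatorname{tr}\Gamma_S^p\le F_p(S)\le\operatorname{tr}\Gamma_S^p+3.$$
*In that case there are also constants $c_{p,l}>0$, independent of the graph, such that*
$$\operatorname{tr}\Gamma_S^p=\frac{n-|S|}{4^p}+\sum_{l\ge2}c_{p,l}\operatorname{tr}A_S^l\ \ge\ \frac{n-|S|}{4^p}+\frac{e(S)}{50},\tag{7}$$
*with equality when $e(S)=0$.*

*Proof of Theorem 3:* (a) Let $\mathcal B$ consist of $q=\lfloor(k-1)/2\rfloor\ge18$ disjoint paths with five nodes each. Take $\kappa$ large and apply Lemma 1 with small $\varepsilon$. It then suffices to analyze all greedy runs for the objective $\operatorname{tr}\Gamma_S^p$.

The first node chosen is $o$. Indeed, any other node $v$ has weighted degree four, so its effective resistance to $o$ is at least $1/4$. On the $q-1$ paths that avoid $v$, every entry of $\Gamma_v$ exceeds the corresponding entry of $\Gamma_o$ by this resistance. This adds at least $5(q-1)/16>5$ to the objective, while the remaining path contributes at most $5$ to $\operatorname{tr}\Gamma_o^p$.

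After this step, (7) applies and its odd terms vanish. For $l\ge1$, paths with two, three, and five nodes contribute $2$, $2\cdot2^l$, and $2\cdot3^l+2$ to $\operatorname{tr}A_S^{2l}$. We compare the available choices.

- The middle node of an intact path lowers this trace by $2\cdot3^l-2$.
- Any other node of an intact path leaves a subpath with three nodes, so it lowers the trace by at most $2\cdot3^l+2-2\cdot2^l$.
- A node in a path whose middle has been chosen lowers the trace by $2$.

The first choice is at least as good as the others for every $l$, and strictly better for $l\ge2$. The algorithm therefore takes all $q$ middle nodes, leaving $2q$ disjoint edges. It has at most $q+1$ further choices, so $e(S^g)\ge q-1$.

In contrast, a set of size $k$ that contains $o$ and the second and fourth nodes of every path has $e(S)=0$. By (7), the limiting loss is at least
$$\frac{(q-1)/50}{2(3n)^p},\qquad n=5q+1,$$
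which proves (a).

(b) Let $\mathcal B$ have maximum degree at most three and no isolated nodes, and let $\nu$ be its vertex cover number. Then $\nu\ge(n-1)/4$. We may assume that $n$ is large and that $c\le1/3$.

Use the hub network with $\kappa=n$, and the gains of Lemma 1 with $\varepsilon=c$ and $\gamma=3n\lceil\lambda_0\rceil$. This instance has polynomial size. Run the assumed algorithm for each $k$. Complete each output to a vertex cover by adding an endpoint of every uncovered edge, and keep the smallest cover.

Consider the output $S$ for $k=\nu+1\ge n/4$. By Lemma 4, the minimum of $F_p$ satisfies
$$F_p^*\le4^{-p}(n-k)+3\le n.$$
The loss guarantee and Lemma 1 give
$$F_p(S)\le\frac{1+c}{1-c}\Big(F_p^*+2ck^{1-p}(3n)^p\Big)\le F_p^*+150cn .$$
On the other hand,
$$F_p(S)\ge F_p(S+o)\ge4^{-p}(n-k-1)+e(S)/50.$$
Hence $e(S)\le7500cn+200$, and the cover has at most $\nu+7500cn+201$ nodes. For small $c$ and large $n$, this is at most $(1+\alpha)\nu$. Theorem 1 completes the proof. ∎

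Thus, unless P = NP, maximizing $f_m$ has a polynomial-time approximation scheme exactly when $m\in\{2,3,4\}$.

## V. Transferring Leaders Between Orders

### A. Upper Bound for Orders Two to Four

**Theorem 4.** *For $m,m'\in\{2,3,4\}$ and $k\ge64$,*
$$R_{m,m'}(k)\le\big(1-10k^{-2/3}\big)^{-2}.$$

We show that an optimal set keeps the system far from the stability boundary, even when single leaders come arbitrarily close to it. The proof combines Lemma 3 with a bound on the cost of removing a leader.

**Lemma 5.** *In a normalized network, every set $U$ of $k+1\ge2$ nodes contains a node $s$ such that*
$$\|G_{U-s}-G_U\|\le\frac8k,\qquad F_2(U-s)-F_2(U)\le\frac{128}{k^2}.$$

*Proof of Theorem 4:* Normalize the network. If $n=k$, the only optimal set is $V$, so assume $n>k$. Let $S$ be optimal for an objective $J$ of the form (2). Then $|S|=k$.

The minimizer in (6) has $\|G\|\le\sqrt{1/12}<1/3$. By (4), its value of $J$ is at most $8/k$. Therefore
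$$J(S)\le 8/k,\qquad \|G_S\|\le\sqrt{8/k}.$$

Let $U=S+i$, where $i$ attains $\Delta(S)$, and take $s$ from Lemma 5. Then
$$\|G_{U-s}\|\le\sqrt{8/k}+8/k<1/2.$$
On $[0,1/2]$ we have $\phi'(x)\le x(2-x)/(1-x)^2\le6x$. Each ordered eigenvalue of $G_{U-s}$ is at least the corresponding eigenvalue of $G_U$. Together with the optimality of $S$, this gives
$$\Delta(S)=J(S)-J(U)\le J(U-s)-J(U)\le3\big(F_2(U-s)-F_2(U)\big)\le\frac{384}{k^2}.$$
Lemma 3 now yields
$$\|G_S\|^3\le W\le2\Delta(S)+\frac{J(S)}n\le\frac{776}{k^2}.$$
Hence $\|G_S\|\le\delta:=10k^{-2/3}<1$.

The same bound holds for a set $S'$ that is optimal for the objective $J'$ of the second system. By (4),
$$J'(S)\le\frac{J(S)}{1-\delta}\le\frac{J(S')}{1-\delta}\le\frac{J'(S')}{(1-\delta)^2}.\qquad∎$$

### B. A Matching Example

**Theorem 5.** *There is $c>0$ such that, for all $m,m'\in\{2,3,4\}$ with $(m,m')\ne(2,2)$ and all sufficiently large $k$,*
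$$R_{m,m'}(k)\ge1+ck^{-2/3}.$$

The remaining examples use unequal leader weights, and they are easiest to describe with node masses. A *template* is a connected weighted graph with masses $\mu_i\ge0$ and leader weights $\kappa_i\in(0,\infty]$. A *placement* $\sigma$ puts an integer number $\sigma_i\ge0$ of leaders on each node $i$, with $1\le\sum_i\sigma_i\le k$. A node with $\sigma_i>0$ and $\kappa_i=\infty$ is *grounded*.

Let $\Gamma_\sigma$ be the inverse of $L+\operatorname{diag}(\sigma_i\kappa_i)$ restricted to the ungrounded nodes, padded with zeros. Here $0\cdot\infty=0$. With $M=\operatorname{diag}(\mu_i)$, put
$$G_\sigma=M^{1/2}\Gamma_\sigma M^{1/2},$$
and define $F_p(\sigma)$ and $J(\sigma)$ from this matrix.

**Lemma 6.** *For every template, $k$, and $\varepsilon>0$, there is a network with $n\ge k$ and a size-preserving map $S\mapsto\sigma$ from its nonempty leader sets of size at most $k$ onto the placements, with the following property. The ordered eigenvalue lists of $G_S$ and $G_\sigma$, padded with zeros, differ by at most $\varepsilon$ in $\ell^1$.*

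There are finitely many placements. For small $\varepsilon$, optimal sets therefore map to optimal placements, and the strict inequalities $\theta\|G_v\|<1$ are preserved. To bound $R_{m,m'}(k)$ from below, it suffices to find a template in which *every* optimal placement has the claimed ratio.

Our template has two nearly tied placements whose matrices have different largest eigenvalues. The tie comes from the following calculation. On $[0,1]^2\times[0,\infty)$, define
$$C(x,y)=1-\frac{1-y}{2-(1-x)(1-y)},\qquad \rho=\frac1{C(x,y)+z/5},\qquad b=\frac{11}{35}x+y+z.$$
Let $\Psi_t=\rho^2+tb$, with value $+\infty$ at the origin.

**Lemma 7.** *For $t_0=175/16$, the minimum of $\Psi_{t_0}$ is $119/16$. It is attained at exactly two points:*

- *$P_1=(1,0,0)$, where $\rho=2$ and $b=11/35$;*
- *$P_2=(0,2/5,0)$, where $\rho=7/4$ and $b=14/35$.*

*Proof of Theorem 5:*

*1) Construction.* Let $N$ be the least multiple of $35$ with $N\ge k^{2/3}$, and let $t\in[10,12]$. The template has the following nodes.

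- A hub $o$.
- A set of $k$ leaves, each of mass $\mu=\sqrt{t/N^3}$ and joined to $o$ with weight $1$.
- A node $w$ of mass $1$, with $\kappa_w=1/5$, joined to $o$ with weight $1$.
- A set $Y$ of $N$ nodes, each joined to $w$ with weight $1$.
- A set $X$ of $11N/35$ nodes, each joined to every node of $Y$ with weight $1/|X|$.

All other masses are zero, and all other leader weights are infinite.

The total mass is at most $1+\sqrt{12}<5$. Each node of $X$ is joined to $w$ by $N$ edge-disjoint paths of resistance $1+|X|$. Thus every node has effective resistance at most $2$ to $w$. For a single leader $v$,
$$\|G_v\|\le\operatorname{tr}G_v=\sum_i\mu_i\big(r_v+R_{\rm eff}(i,v)\big)\le5(5+4)=45 .$$

Choose parameters for the two systems, independent of $k$, with $\theta,\theta'\le1/50$ and
$$\beta:=\eta'\theta'-\eta\theta\ne0.$$
This is possible because $(m,m')\ne(2,2)$, and both choices are admissible. Denote the two objectives by $J$ and $J'$.

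*2) Estimates.* For a placement, let $x$ and $y$ be the grounded fractions of $X$ and $Y$. Let $z=\sigma_w/N$, and let $u$ be the number of ungrounded leaves. There are $k$ leaves and at most $k$ leaders, so $u\ge Nb$. For large $k$, both $P_1$ and $P_2$ are realized by placements with $u=Nb$.

Hold $w$ at potential $1$. By symmetry, the ungrounded nodes of $Y$ share a potential $\psi$, and those of $X$ have potential $(1-y)\psi$. Current balance in $Y$ gives
$$2\psi=1+(1-x)(1-y)\psi.$$
The current from $w$ into $Y$ is therefore $N\big(1-(1-y)\psi\big)=NC(x,y)$.

Let $G^0_\sigma$ be the matrix obtained by also grounding $o$. It is diagonal. Its nonzero entries are $1/(1+N/\rho)$ at $w$, and $\mu$ at each of the $u$ ungrounded leaves.

If $o$ was not already grounded, grounding it subtracts $\Gamma_\sigma e_oe_o^T\Gamma_\sigma/\Gamma_\sigma(o,o)$ from $\Gamma_\sigma$. The maximum principle gives $0\le\Gamma_\sigma(i,o)\le\Gamma_\sigma(o,o)$. The edges to the grounded leaves give $\Gamma_\sigma(o,o)\le1/(k-u)$. Hence
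$$G_\sigma\succeq G_\sigma^0,\qquad \operatorname{tr}(G_\sigma-G^0_\sigma)\le\frac5{k-u}.\tag{8}$$

Call a placement *competitive* if $u\le N$ and $\rho\le4$. For large $k$, every other placement satisfies $N^2J\ge N^2\operatorname{tr}\big((G^0_\sigma)^2\big)\ge10$.

For a competitive placement, the trace in (8) is $O(1/k)=o(1/N)$. Also $\|G_\sigma\|=O(1/N)$ and $u\mu^3=o(N^{-3})$. The triangle inequality in the Schatten $2$- and $3$-norms gives
$$N^2F_2=\rho^2+tu/N+o(1),\qquad N^3F_3=\rho^3+o(1).$$
By (2),
$$N^2J=\Psi_t+t\Big(\frac uN-b\Big)+o(1),\qquad N^3(J'-J)=\beta\rho^3+o(1).\tag{9}$$
The errors are uniform over $t$ and over competitive placements.

*3) Creating a near tie.* Choose disjoint compact neighborhoods $B_1$ of $P_1$ and $B_2$ of $P_2$, relative to the domain of $\Psi_t$, such that
$$\rho^3\ge7.5,\ \ b\le\tfrac{12}{35}\ \text{ on }B_1,\qquad \rho^3\le5.5,\ \ b\ge\tfrac{13}{35}\ \text{ on }B_2 .$$
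Let $\mathcal P_j$ be the set of competitive placements with $(x,y,z)\in B_j$. It does not depend on $t$.

The function $\Psi_{t_0}$ has compact sublevel sets. By Lemma 7, its infimum outside $B_1\cup B_2$ exceeds $119/16$. Moreover, $|\Psi_t/\Psi_{t_0}-1|\le|t-t_0|/t_0$. By (9), we can therefore fix $\delta\in(0,1/2)$ such that, for large $k$ and $|t-t_0|\le\delta$, every $J$-optimal placement lies in $\mathcal P_1\cup\mathcal P_2$.

Consider the continuous function
$$g(t)=\min_{\mathcal P_1}J-\min_{\mathcal P_2}J.$$
We have $\Psi_t=\Psi_{t_0}+(t-t_0)b$. Using (9), the bounds on $b$, and the placements that realize $P_1$ and $P_2$, we obtain
$$N^2g(t_0-\delta)\ge\frac{2\delta}{35}-o(1),\qquad N^2g(t_0+\delta)\le-\frac{2\delta}{35}+o(1).$$
For large $k$, the intermediate value theorem gives a $t$ with $g(t)=-\operatorname{sign}(\beta)N^{-4}$. We fix this $t$.

*4) Comparing the orders.* If $\beta>0$, every $J$-optimal placement $\sigma$ lies in $\mathcal P_1$. If $\beta<0$, every such placement lies in $\mathcal P_2$. Let $\sigma'$ minimize $J$ over the other class, so that $J(\sigma')=J(\sigma)+N^{-4}$. In both cases, (9) and the bounds on $\rho^3$ give, for large $k$,
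$$J'(\sigma)-J'(\sigma')\ge\big(2|\beta|-o(1)\big)N^{-3},\qquad J'(\sigma')\le9N^{-2}.$$
Thus $J'(\sigma)/J'(\sigma')\ge1+|\beta|/(9N)$. Since $N\le2k^{2/3}$ for large $k$, Lemma 6 completes the proof. ∎

### C. First Order and Orders Five and Higher

**Theorem 6.** *Suppose that at least one of $m,m'$ lies outside $\{2,3,4\}$ and that $(m,m')\ne(1,1)$. Then, for all $k\ge2$,*
$$R_{m,m'}(k)\ge\frac{\sqrt{k-1}}8 .$$

*Proof:* By Lemma 1, one of the two systems can imitate $F_1$ while the other imitates $F_2$. By Lemma 6, it suffices to give a template for each direction.

Let $q=k-1$. Join a hub to $q$ leaves of mass $1$ by edges of weight $1$, and give these nodes infinite leader weights. Join the hub also to a node $w$, of mass $t$ and with $\kappa_w=1$, by an edge of weight $d$. Give the hub so much mass that every optimal placement grounds it.

With the hub grounded and $z$ leaders on $w$, the best placements leave exactly $z$ leaves ungrounded. They have
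$$F_p=z+\Big(\frac t{d+z}\Big)^p,\qquad z\in\{0,\dots,q\}.$$

*From $F_1$ to $F_2$.* Take $d=1$ and $t=q^{3/2}$. If $z\ge1$ minimizes $F_1$, comparison with $z-1$ gives $z(z+1)\le t$. Every minimizer therefore satisfies $1+z\le2\sqrt t$, and so has $F_2\ge t/4$. The choice $z=q$ has $F_2\le2q$. The ratio is at least $\sqrt q/8$.

*From $F_2$ to $F_1$.* Take $d=q$ and $t=2q^{3/2}$. The derivative of $F_2$ in $z$ is $1-8q^3/(q+z)^3$, which is negative for $z<q$. The only minimizer is $z=q$, where $F_1\ge q$. The choice $z=0$ has $F_1=2\sqrt q$. The ratio is at least $\sqrt q/2$. ∎

## VI. Conclusion

For undirected networks with admissible gains, we have found the exact rates behind the two conclusions of [1] on leader selection. In orders two to four, the worst-case greedy loss is $\Theta(1/k)$, and the worst-case factor for changing the order is $1+\Theta(k^{-2/3})$. At every other order, the loss does not vanish and the factor is unbounded. We have not optimized the constants, and we do not claim that the rate $\sqrt k$ in Theorem 6 is tight.

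## VII. Appendix

### A. Proof of Lemma 1

Let $a(s)=\sum_ja_js^{j-1}$ and $\chi_\lambda(s)=s^m+\lambda a(s)$. Diagonalizing $Q_S$ shows that the system with gains $\gamma a_j$ is stable when $\chi_\lambda$ is Hurwitz at each eigenvalue $\lambda$ of $\gamma Q_S$. In that case,
$$H_m(S)=\operatorname{tr}h(\gamma Q_S),\qquad h(\lambda)=\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{|\chi_\lambda(\mathrm i\omega)|^2}.$$
These eigenvalues are all at least $\lambda_0$. It therefore suffices to find $a$ such that $\chi_\lambda$ is Hurwitz for large $\lambda$ and $\lambda^ph(\lambda)\to A>0$. For $m=1$, take $a=1$, so that $h(\lambda)=1/(2\lambda)$.

For $m\ge2$, we take $a$ monic. As $\lambda\to\infty$, $m-1$ roots of $\chi_\lambda$ tend to the roots of $a$, and all $m$ roots sum to $-\lambda$. Hence
$$\chi_\lambda(s)=(s+\ell_\lambda)a_\lambda(s),$$
where $\ell_\lambda/\lambda\to1$ and the real monic polynomial $a_\lambda$ tends to $a$.

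*1) The case $p=2$.* Take $a(s)=(s+1)^{m-1}$. Then $\chi_\lambda$ is Hurwitz for large $\lambda$, and dominated convergence gives
$$\lambda^2h(\lambda)\to\frac1{2\pi}\int_{\mathbb R}(1+\omega^2)^{1-m}d\omega.$$

*2) The case $p=1$, $m\ge5$.* Take $a(s)=(s^2+1)q(s)$, where $q(s)=(s+d)^{m-3}$ and $d>0$. All coefficients of $a$ are positive. The argument of $q(\mathrm i)$ is $(m-3)\arctan(1/d)$. Since $m\ge5$, we can choose a rational $d$ for which it lies strictly between $(m-5)\pi/2$ and $(m-4)\pi/2$. Then
$$\zeta:=\operatorname{Re}\frac{\mathrm i^{m-1}}{2q(\mathrm i)}>0 .$$
For example, $m=5$ and $d=2$ give the gains $(4,4,5,4,1)$.

By the implicit function theorem, the root of $\chi_\lambda$ near $\mathrm i$ is
$$\mathrm i-\frac{\mathrm i^{m-1}}{2\lambda q(\mathrm i)}+O(\lambda^{-2}).$$
Thus $a_\lambda(s)=(s^2+2\zeta_\lambda s+\omega_\lambda^2)q_\lambda(s)$, with $\lambda\zeta_\lambda\to\zeta$, $\omega_\lambda\to1$, and $q_\lambda\to q$. In particular, $\chi_\lambda$ is Hurwitz for large $\lambda$.

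By the second order variance formula,
$$\frac{4\zeta_\lambda\omega_\lambda^2}{2\pi\,|\omega_\lambda^2-\omega^2+2\mathrm i\zeta_\lambda\omega|^2}$$
is a probability density. Its mass outside any neighborhood of $\{-1,1\}$ tends to zero. The function $\lambda^2/\big((\omega^2+\ell_\lambda^2)|q_\lambda(\mathrm i\omega)|^2\big)$ is uniformly bounded and converges locally uniformly to $|q(\mathrm i\omega)|^{-2}$. Integrating it against this density gives
$$\lambda h(\lambda)\to\frac1{4\zeta|q(\mathrm i)|^2}.\qquad∎$$

### B. Proof of Lemma 2

Multiplication by $Q_v$ verifies that
$$G_v(i,j)=r_v+(e_i-e_v)^TL^\dagger(e_j-e_v).\tag{10}$$
Since $L^\dagger\mathbf 1=0$, it follows that
$$\tfrac1n\mathbf 1^TG_v\mathbf 1=n(L^\dagger_{vv}+r_v),\qquad \operatorname{tr}G_v=\operatorname{tr}L^\dagger+n(L^\dagger_{vv}+r_v).$$
The first identity gives $\max_v\|G_v\|\ge1$.

Normalization gives $r_i\le1/n$ and $\operatorname{tr}L^\dagger+\sum_jr_j\le1$. Hence $\operatorname{tr}G_v+\sum_jr_j\le2$. By (10),
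$$r_i+G_v(i,i)\le r_i+r_v+2L^\dagger_{ii}+2L^\dagger_{vv}\le4/n.$$
The bounds for $S$ follow from $G_S\preceq G_v$ for $v\in S$. ∎

### C. Proof of Lemma 3

Write $G=G_S$, and let $p\ge2$ and $i\notin S$. Since $0\le G_{S+i}\le G$ entrywise, (3) gives
$$F_p(S+i)\le\operatorname{tr}(G^{p-1}G_{S+i})=F_p(S)-\frac{(G^{p+1})_{ii}}{r_i+G_{ii}}.$$
By Lemma 2, $Q_S\succeq n\sum_{i\in S}e_ie_i^T$. Therefore
$$\sum_{i\in S}(G^{p+1})_{ii}\le\frac1n\operatorname{tr}(Q_SG^{p+1})=\frac{F_p(S)}n.$$
Combining these inequalities,
$$\sum_{i\notin S}(r_i+G_{ii})\big(F_p(S)-F_p(S+i)\big)\ge F_{p+1}(S)-\frac{F_p(S)}n .$$
Multiply by the nonnegative coefficient of $x^p$ in $\phi$, and sum over $p$. The series converge because $\theta\|G\|<1$. The right side becomes $W-J(S)/n$. By Lemma 2, the left side is at most $2\Delta(S)$. ∎

### D. Proof of Lemma 4

Every edge at the hub has weight at least $1$, so all effective resistances are at most $2$. By (10), $\operatorname{tr}G_v\le n(2+1/\kappa)\le3n$.

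Block inversion gives
$$G_S=\Gamma_S+P(L'+\kappa I)^{-1}P^T.$$
Here $L'\succeq0$ is the Schur complement of $L$ onto $S$, and $P$ is the matrix of harmonic extension from $S$ to $V$. The rows of $P$ are probability vectors. Thus $E=G_S-\Gamma_S$ is positive semidefinite, with $\operatorname{tr}E\le n/\kappa\le1$. This proves the convergence.

If $o\in S$, the nonzero block of $\Gamma_S$ is $(4I-A_S)^{-1}$. Since $\|A_S\|\le3$, we have $\|\Gamma_S\|\le1$. The bounds on $F_p$ follow from $0\le\operatorname{tr}E\le1$ and $0\le2\operatorname{tr}(\Gamma_SE)+\operatorname{tr}E^2\le3$.

The Neumann series gives the identity in (7), with $c_{1,l}=4^{-l-1}$ and $c_{2,l}=(l+1)4^{-l-2}$. The inequality holds because all terms are nonnegative, $\operatorname{tr}A_S^2=2e(S)$, and $2c_{p,2}>1/50$. ∎

### E. Proof of Lemma 5

For $s\in U$, let $h_s=\kappa_sG_Ue_s$ and $d_s=r_s+G_{U-s}(s,s)$. Formula (3) gives $G_{U-s}e_s=d_sh_s$, and hence
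$$E_s:=G_{U-s}-G_U=d_sh_sh_s^T .$$
The vectors $h_s$ are nonnegative. They sum to $\mathbf 1$, because $Q_U\mathbf 1=\sum_{s\in U}\kappa_se_s$.

Call $s$ *light* if $\mathbf 1^Th_s\le2n/k$. Since $\sum_s\mathbf 1^Th_s=n$, more than $k/2$ nodes of $U$ are light. By Lemma 2, $d_s\le4/n$. For a light node, the Cauchy–Schwarz inequality gives
$$E_s\preceq d_s(\mathbf 1^Th_s)\operatorname{diag}(h_s)\preceq\frac8k\operatorname{diag}(h_s).$$
Therefore $\sum_{s\text{ light}}E_s\preceq\frac8kI$.

In particular, every light node has $\|E_s\|\le8/k$, and
$$\sum_{s\text{ light}}\operatorname{tr}(G_UE_s)\le\frac8k\operatorname{tr}G_U\le\frac{16}k.$$
Some light node thus has $\operatorname{tr}(G_UE_s)\le32/k^2$. Since $E_s$ has rank one,
$$F_2(U-s)-F_2(U)=2\operatorname{tr}(G_UE_s)+\|E_s\|^2\le\frac{128}{k^2}.\qquad∎$$

### F. Proof of Lemma 6

Fix $K,\omega>0$. Replace each node $i$ by a clique with $\lfloor K\mu_i\rfloor+k$ nodes and edge weights $\omega$. Give these nodes leader weight $K\kappa_i$ if $\kappa_i$ is finite, and $\omega$ otherwise. Choose a representative in each clique, and join the representatives by the template edges, with weights multiplied by $K$.

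Map $S$ to the placement that counts its nodes in each clique. Every clique has at least $k$ nodes, so this map is onto.

Write $Q_S=Q'+\omega Q''$, where $Q'$ and $Q''$ are positive semidefinite and do not depend on $\omega$. The kernel of $Q''$ consists of the vectors that are constant on cliques and vanish on the cliques of grounded nodes. Block inversion with respect to this kernel gives
$$\lim_{\omega\to\infty}G_S=\tfrac1KZ\Gamma_\sigma Z^T,$$
where the columns of $Z$ are the indicator vectors of the cliques.

This limit has the same nonzero eigenvalues as $M_K^{1/2}\Gamma_\sigma M_K^{1/2}$, where $M_K=Z^TZ/K$. Also, $M_K\to M$ as $K\to\infty$. Choose $K$ large enough for the finitely many placements, and then $\omega$ large enough for the finitely many leader sets. ∎

### G. Proof of Lemma 7

Substitution gives the stated values at $P_1$ and $P_2$. A minimizer exists because the sublevel sets are compact.

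At a minimizer, $\rho^2\le119/16<9$, so
$$\partial_z\Psi_{t_0}=t_0-\tfrac25\rho^3>t_0-\tfrac{54}5>0.$$
Hence $z=0$. Also $y<1$, because $t_0>119/16$.

For $y<1$, we have
$$\frac1{1-C(x,y)}=\frac2{1-y}-1+x.$$
Along a level curve of $C$, $x$ is therefore a strictly concave function of $y$. So is $b$, while $\rho$ is constant. No point with $0<x<1$ and $0<y<1$ can then be a minimizer. Three sides of the square remain.

- On $x=0$, $\Psi_{t_0}=\frac14(1+1/y)^2+t_0y$. This function is strictly convex, and its derivative vanishes at $y=2/5$.
- On $y=0$, $\Psi_{t_0}=(1+1/x)^2+\frac{55}{16}x$. Its derivative is at most $-4+\frac{55}{16}<0$, so its minimum is at $x=1$.
- On $x=1$, $\Psi_{t_0}=4/(1+y)^2+\frac{55}{16}+t_0y$. Its derivative is at least $t_0-8>0$, so its minimum is at $y=0$.

Thus $P_1$ and $P_2$ are the only minimizers. ∎
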